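# Low Rank Matrix Completion via Subsampled Alternating Minimization in Input Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In low rank matrix completion, a rank-$k$ matrix $M\in\mathbb R^{m\times n}$ with $m\le n$, incoherence $\mu$ and condition number $\kappa$ must be recovered from a random set $\Omega$ of its entries. Gu, Song, Yin and Zhang [GSYZ23] solved this problem in time $\widetilde O(|\Omega|k)$, the cost of checking a factorization entry by entry. Later algorithms lowered $|\Omega|$ to the optimal $O(\mu^2nk\log n)$, but they still spend $k$ operations on each sample and take $\widetilde O(\mu^2nk^2)$ time.

We give an algorithm that runs in time $\widetilde O(|\Omega|+nk^2)$ when $\mu^2k^2\le m$, and within a factor $k^{o(1)}$ of this bound for all parameters. It saves a factor $\min\{k,\mu^2\}$ up to logarithms, and it is nearly linear in the size of its input once $\mu^2\ge k$. It needs $O(\mu^2nk\log n\log(2\kappa))$ samples at every accuracy, which is optimal for bounded $\kappa$.

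## 1 Introduction

Matrix completion asks for an unknown matrix $M\in\mathbb R^{m\times n}$, $m\le n$, given its entries on a random set $\Omega$. It is a basic model in collaborative filtering and signal processing. Two assumptions make recovery possible. The matrix has small rank $k$, and its singular vectors are spread over the coordinates, as measured by an incoherence parameter $\mu\ge1$. We normalize $\mu$ as in [GSYZ23], so our $\mu^2$ is what many papers call $\mu$. In the worst case, order $\mu^2nk\log n$ samples are necessary, even at condition number $\kappa=1$ [CT10, Har26b].

Nuclear norm minimization attains this sample size [Har26a, YCT+26], but it requires solving a semidefinite program. Faster algorithms work with thin factors. Gu, Song, Yin and Zhang [GSYZ23] showed that alternating minimization with approximate solves reaches relative error $\epsilon$ from $O(\kappa^4\mu^2nk^{4.5}\log n\log(k/\epsilon))$ samples in time $\widetilde O(|\Omega|k)$. Here $\widetilde O$ hides factors polylogarithmic in $n$ and $1/\epsilon$. For square matrices, Cai, Lu and You [CLY26] reduced the sample size to $O(\mu^2nk\log n\log(n\kappa))$. Hariri [Har26b] then reached $O(\mu^2nk\log n)$ samples and $O(\mu^2nk^2\log^2n\log(2k/\epsilon))$ time.

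All of these running times have the form $\widetilde O(|\Omega|k)$. This is known as *verification time*, since one entry of a rank-$k$ factorization takes $k$ operations to evaluate. For regression and low rank approximation, sketching removes the factor $k$ from the leading term [CW13]. We prove that it can be removed for matrix completion as well.

**Theorem 1.1** (Informal version of Theorem 4.1). *Let $M\in\mathbb R^{m\times n}$ be $(\mu,k)$-incoherent with condition number at most $\kappa$. From*
$$|\Omega|=O\big(\mu^2nk\log n\cdot\log(2\min\{\kappa,k/\epsilon\})\big)$$
*uniformly random entries, a randomized algorithm computes with high probability rank-$k$ factors with $\|M-\widehat U\widehat V^\top\|_F\le\epsilon\|M\|$. Its running time is $\widetilde O(|\Omega|+nk^2)$ if $\mu^2k^2\le m$, and $\widetilde O(|\Omega|+nk^2)\cdot k^{o(1)}$ in general.*

The sample bound of [GSYZ23] is below $mn$ only if $\mu^2k^{4.5}\le m$, so the first time bound covers the whole range of their theorem. For example, take $m=n$ and $k=\mu^2=n^{1/4}$. The input has size $\widetilde O(n^{3/2})$, and the running time falls from $\widetilde O(n^{7/4})$ in [Har26b] to $\widetilde O(n^{3/2})$.

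**Roadmap.** Section 2 reviews related work and the techniques we borrow. Section 3 fixes the notation and the model. Section 4 describes the algorithm and states the main theorem. Section 5 concludes. The appendix contains all proofs.

## 2 Related Work

Provable matrix completion began with convex relaxation [CR09, CT10]. Jain, Netrapalli and Sanghavi [JNS13] analyzed alternating minimization with fresh samples. The stagewise methods of [HW14, JN15] removed the polynomial dependence on $\kappa$. Kelner, Li, Liu, Sidford and Tian [KLLST23] obtained $\widetilde O(nk^{2+o(1)})$ samples and almost verification time for polylogarithmic $\mu$. Our outer loop follows the multiscale residual scheme of [CLY26], and we measure error in their sharp norm, up to constants. Our last phase calls the algorithm of [Har26b] on a small submatrix.

Sampling by leverage scores is standard in numerical linear algebra [DMM08]. In matrix completion it has been used to choose which entries to observe [CBSW15, EWW18], a freedom that our model does not offer. Bhojanapalli, Jain and Sanghavi [BJS15] run alternating minimization on an importance sample of a fully known matrix, at a cost polynomial in $\kappa$.

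Our proofs adapt several known devices. Random sparsification of the iterates of a power method is the fast randomized iteration of Lim and Weare [LW17], which we place inside a randomized range finder [HMT11]. We also use matrix multiplicative weights [AK07], the dyadic decomposition behind the Rademacher–Menshov inequality, and the CUR identity.

Alman and Vassilevska Williams [AV26] compute selected entries of a thin $n\times k\times n$ product in time $n^2/k^{c}$ for a small constant $c$. This beats $|\Omega|k$ only when $\Omega$ is very dense. We need fast matrix multiplication only when $\mu^2k^2>m$. There we use the recent identity $\omega(1,1/2,1)=2$; see [Uzn26, AvdBZ26].

## 3 Preliminary

**Notations.** We write $A_i$ for the $i$-th row of $A$ and $A_{*,j}$ for its $j$-th column. The norms $\|A\|$, $\|A\|_F$, $\|A\|_{2,\infty}$ and $\|A\|_{\max}$ are the spectral norm, the Frobenius norm, the largest row norm and the largest absolute entry. A *frame* is a matrix with orthonormal columns, possibly none. The operator $P_\Omega$ zeroes the entries outside $\Omega$.

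The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences. An event holds *w.h.p.* if it fails with probability at most $n^{-c}$, where $c$ can be made as large as needed by enlarging the constants.

We count real arithmetic operations, comparisons and random draws. As is customary, the SVD of an $a\times b$ matrix with $a\ge b$ is treated as exact and is charged $\widetilde O(ab^2)$. Low rank matrices are stored in factored form.

### 3.1 Background on Matrix Completion

**Definition 3.1.** A rank-$k$ matrix with thin SVD $M=U_*\Sigma_*V_*^\top$ is *$(\mu,k)$-incoherent* if $\|U_*\|_{2,\infty}\le\mu\sqrt{k/m}$ and $\|V_*\|_{2,\infty}\le\mu\sqrt{k/n}$.

**Assumption 3.2.** The matrix $M$ is $(\mu,k)$-incoherent, $m\le n$, $n\ge2$, and $\Omega$ contains each position independently with a known probability $p$.

The *leverage scores* of $M$ are the squared row norms of $U_*$ and $V_*$. They are all at most
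$$\rho:=\mu^2k/m.$$

**Definition 3.3** (Sharp norm, after [CLY26]).
$$\|E\|_\sharp:=\max\big\{\|E\|,\ \rho^{-1/2}\|E\|_{2,\infty},\ \rho^{-1/2}\|E^\top\|_{2,\infty},\ \rho^{-1}\|E\|_{\max}\big\}.$$

Incoherence gives $\|M\|_\sharp=\|M\|$.

### 3.2 Batches and Sampled Residuals

We fix
$$\eta:=10^{-5},\qquad \alpha:=250\eta,\qquad q:=C\eta^{-4}\rho\log n.$$

A *batch* of rate $q'$ contains each position independently with probability $q'$. The rate is $q$ unless we say otherwise.

If $\sum_bq_b\le p$, then $\Omega$ supplies independent batches of rates $q_b$. To draw them, retain each element of $\Omega$ with probability $(1-\prod_b(1-q_b))/p$. Then choose its set of batches from the product law, conditioned on that set being nonempty.

**Definition 3.4** (Sampled residual). Let $\widehat M$ have rank at most $k$ and put $E:=M-\widehat M$. A *fresh sampled residual* is $G:=q^{-1}P_{\Omega'}(E)$ for an unused batch $\Omega'$. To *open* a row or column of $G$ is to compute its sampled entries, at cost $O(k)$ each.

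## 4 Technical Overview

A round of a typical completion algorithm forms a sampled residual $G$ and multiplies it by $k$ vectors. Both steps cost $k$ operations per sample. We treat $G$ as an implicit matrix and open only $\widetilde O(k/\rho)$ of its rows and columns, together with a few uniformly random *seeds*.

If the leverage scores of $M$ were known, they would tell us what to open. For ill-conditioned matrices they are hard to find. Consider $M=M_1+\delta uv^\top$, where $u$ and $v$ are flat on $1/\rho$ coordinates and $\delta$ is tiny. The rows of this block have large leverage, but the magnitudes of the observed entries do not show it. The block appears only after $M_1$ is subtracted, and that subtraction is the step we cannot afford on all of $\Omega$.

**Algorithm 1** (Input sparsity completion).

1. Draw the batches. Compute $\lambda\in[\|M\|,4\|M\|]$ and set $\widehat M\gets0$.
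2. Repeat $T:=\lceil\log_2(16\min\{\kappa,k/\epsilon\})\rceil$ times, with $E=M-\widehat M$:
   - (a) Compute a low rank $Z$ with $\|Z-E\|\le\alpha\lambda$ (Lemma B.3).
   - (b) Flatten the columns of $Z$ to obtain $Z'$ (Lemma C.1).
   - (c) Let $Y$ hold the right singular vectors of $\widehat M+Z'$ with singular value above $4\alpha\lambda$. Compute $A\approx MY$ (Lemma C.3).
   - (d) Let $X$ hold the left singular vectors of $A$ with singular value above $10\alpha\lambda$. Compute $B\approx M^\top X$ (Lemma C.3).
   - (e) Set $\widehat M\gets XB^\top$ and $\lambda\gets\lambda/2$.
3. If $k/\epsilon\le\kappa$, return $\widehat M$. Otherwise finish on a coreset (Lemma D.3).

### 4.1 Power Iteration on a Few Rows

Before each multiplication by $G$, we sparsify the rows of the current block according to their squared norms. We then open only the rows or columns of $G$ that meet the surviving rows. As the iterate concentrates on a hidden block, so does the sampling.

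The resulting noise is small only in Frobenius norm, so one run may miss some singular directions. However, with constant probability, projecting out the span of one run reduces a Schatten potential of logarithmic order by a constant factor. After $O(\log n)$ runs we have a spectral norm guarantee. All runs use the same $G$, so they need no additional samples.

### 4.2 Restoring Incoherence

To continue, we must also shrink the row, column and entry errors. We first repair the large columns of $Z$ deterministically, losing only a constant factor in spectral norm. This gives a frame $Y$ with small rows.

We then make one pair of alternating updates. Since $Z$ is spectrally close to $E$, all but $O(k/\rho)$ rows of $ZY$ are already accurate. A cheap randomized test finds the others, and we open only those.

### 4.3 High Accuracy from a Coreset

After $O(\log(2\kappa))$ rounds, the error is at most $\sigma_k(M)/4$. We can then compute upper bounds on the leverage scores whose sum is $O(k)$. Sampling by these bounds gives a rescaled submatrix of side $\widetilde O(k/\rho)$ whose leverage scores are still $O(\rho)$. We complete it with [Har26b] and extend the result by regression.

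### 4.4 Putting Things Together

**Theorem 4.1** (Main result, formal version of Theorem 1.1). *Let $M$ satisfy Assumption 3.2, let $\epsilon\in(0,1/2)$, and let $\kappa\in[1,\infty]$ be an upper bound on $\sigma_1(M)/\sigma_k(M)$. Suppose*
$$1\ \ge\ p\ \ge\ C\,\frac{\mu^2k}{m}\,\log n\cdot\log(2\min\{\kappa,k/\epsilon\}).$$
*Given $k,\mu,\kappa,\epsilon,p$ and the observed entries, with probability $1-O(n^{-5})$, Algorithm 1 outputs $\widehat U\in\mathbb R^{m\times k}$ and $\widehat V\in\mathbb R^{n\times k}$ with*
$$\|M-\widehat U\widehat V^\top\|_F\le\epsilon\|M\|$$
*within the following time bounds.*

- *Part 1. With classical matrix multiplication, it takes $\widetilde O(|\Omega|+nk^2+\mu^4k^3n/m)$ time. This is $\widetilde O(|\Omega|+nk^2)$ if $\mu^2k^2\le m$.*
- *Part 2. With fast rectangular matrix multiplication, it takes $\widetilde O((|\Omega|+nk^2)k^\gamma)$ time for any fixed $\gamma>0$.*

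Taking $\kappa=\infty$ requires no knowledge of the condition number. Replacing $\epsilon$ by $\epsilon/\|M\|_F$ gives the absolute error guarantee of [GSYZ23], with the factor $\kappa^4k^{3.5}$ removed from their sample bound.

**Comparison with [Har26b].** At the sampling threshold, we reduce the time from $\widetilde O(\mu^2nk^2)$ to $\widetilde O(\mu^2nk+nk^2)$, up to the factor $k^\gamma$ when $\mu^2k^2>m$. For bounded $\kappa$, both algorithms use the optimal order of samples.

Hariri's theorem remains stronger in two respects. For unbounded $\kappa$, it uses fewer samples by the factor $\log(2\min\{\kappa,k/\epsilon\})$. Its running time also has fewer logarithms, so we claim no speedup when $\mu$ or $k$ is constant.

## 5 Conclusion

We have shown that an incoherent low rank matrix can be completed in input sparsity time, without evaluating the answer on most of the observations. Two questions remain. Can the last logarithm in the sample size be removed at this running time? Can the term $nk^2$, which dominates for constant $\mu$, be reduced when $k\ll\sqrt n$?

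# Appendix

**Roadmap.** Section A collects the sampling tools and their costs. Section B approximates the residual in spectral norm. Section C restores the row and column bounds. Section D analyzes the coreset phase. Section E proves the induction step and Theorem 4.1.

## A More Preliminary

The hypothesis of Theorem 4.1 gives $k/m\le\rho\le q\le1$.

Throughout Sections A–C, $\widehat M$ has rank at most $k$, and $E=M-\widehat M$ is scaled so that $\|E\|_\sharp\le1$. In particular, $\operatorname{rank}(E)\le2k$ and $\|E\|_F^2\le2k$. Each lemma also holds for the transposed problem, with the same proof.

### A.1 Basic Facts

**Fact A.1.** If the columns of $A$ lie in the span of a frame $X$, then $\|A_i\|\le\|X_i\|\,\|A\|$ for every $i$.

This follows from $A=X(X^\top A)$.

**Fact A.2** (Probability tools).

- Part 1 [Tro12, Theorem 1.6]. Let $S_l$ be independent mean-zero matrices of dimensions at most $n$. Suppose $\|S_l\|\le L$, $\|\sum_l\mathbb E S_lS_l^\top\|\le v$ and $\|\sum_l\mathbb E S_l^\top S_l\|\le v$. Then w.h.p. $\|\sum_lS_l\|\le C(\sqrt{v\log n}+L\log n)$.
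- Part 2 (Chernoff bound). A sum of independent variables in $[0,L]$ with total mean $\nu$ is w.h.p. at most $2\nu+CL\log n$.
- Part 3 [Ver10, Corollary 5.35]. If $b\ge C(r+\log n)$, then an $r\times b$ matrix of independent $\mathcal N(0,1/b)$ entries has $\sigma_r\ge3/4$ w.h.p.

### A.2 Sampling Tools

**Lemma A.3.** *Let $G$ be a fresh sampled residual. Let $Y$ be a fixed matrix with at most $n$ columns and $\|Y\|_{2,\infty}\le\sqrt\rho/\eta$. Then w.h.p.:*

- *Part 1. $\|G-E\|\le\eta$, and hence $\|G\|\le2$.*
- *Part 2. $\|(G-E)Y\|_{2,\infty}\le\eta\sqrt\rho$.*
- *Part 3. $\|G\|_{2,\infty}\le\eta$ and $\|G\|_F^2\le k/\rho$.*
- *Part 4. The batch has $O(qn)$ positions in each row and $O(qm)$ in each column.*

*Proof.* Let $\delta_{ij}$ indicate membership in the batch.

**Proof of Part 1.** Apply Part 1 of Fact A.2 to the matrices $(\delta_{ij}/q-1)E_{ij}e_ie_j^\top$, with $L=v=\rho/q$.

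**Proof of Part 2.** For each $i$, apply the same fact to the vectors $(\delta_{ij}/q-1)E_{ij}Y_j$, with $L=\rho^{3/2}/(\eta q)$ and $v=\rho^2/(\eta^2q)$.

**Proof of Part 3.** Both $\|G_i\|^2$ and $\|G\|_F^2$ are sums of independent variables in $[0,\rho^2/q^2]$. Their means are at most $\rho/q$ and $2k/q$, respectively. Apply Part 2 of Fact A.2.

**Proof of Part 4.** This follows from Part 2 of Fact A.2 and $qm\ge\log n$. ∎

A *sampling matrix* with probabilities $\pi_j$ is a diagonal matrix $D$ with independent entries, where $D_{jj}=\pi_j^{-1/2}$ with probability $\pi_j$ and $D_{jj}=0$ otherwise.

**Lemma A.4** (Approximate products). *Let $A$ and $B$ have the same number of rows, dimensions at most $n$, and norms at most $2$. Let $\theta\in(0,1)$, and let $D$ be a sampling matrix with*
$$\pi_j\ge\min\{1,\ C\theta^{-2}(\|A_j\|^2+\|B_j\|^2)\log n\}.$$
*Then w.h.p. $\|A^\top D^2B-A^\top B\|\le\theta$.*

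*Proof.* The difference is $\sum_j(D_{jj}^2-1)A_j^\top B_j$. The terms with $\pi_j\in\{0,1\}$ vanish. For the others, Part 1 of Fact A.2 applies with $L=v=4\theta^2/(C\log n)$. ∎

**Definition A.5** (Row sparsification). Set
$$F:=k/\rho,\qquad \ell:=\lceil\log_2(F/\eta^2)\rceil,\qquad N:=256(2\ell+1)F/\eta^4 .$$
Since $1\le F\le m$, we have $\ell=O(\log n)$ and $N=\widetilde O(k/\rho)$.

The random matrix $\mathsf S(X)$ keeps row $i$ of $X$ independently with probability $\pi_i=\min\{1,N\|X_i\|^2/\|X\|_F^2\}$ and divides it by $\pi_i$. All other rows become zero. We put $\mathsf S(0)=0$.

**Lemma A.6.** *We have $\mathbb E\,\mathsf S(X)=X$, and w.h.p. $\mathsf S(X)$ has $\widetilde O(k/\rho)$ nonzero rows. For every fixed $B$,*
$$\mathbb E\|B(\mathsf S(X)-X)\|_F^2\le\|B\|_F^2\,\|X\|_F^2/N .$$

*Proof.* The mean is immediate, and the row count follows from $\sum_i\pi_i\le N$. By independence, the second moment equals $\sum_{i:X_i\ne0}(\pi_i^{-1}-1)\|B_{*,i}\|^2\|X_i\|^2$. Each term is at most $\|B_{*,i}\|^2\|X\|_F^2/N$. ∎

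### A.3 The Cost of Opening Rows and Columns

To *process* a set of rows or columns of $G$ is to open them and multiply the resulting submatrix, on either side, by $\widetilde O(k)$ vectors. A *seed set* consists of $\widetilde O(\rho n)$ columns or of $\widetilde O(\rho m)$ rows. Let $\mathcal T_{\rm seed}$ be the time to process a seed set.

**Lemma A.7.** *On the event in Part 4 of Lemma A.3:*

- *Part 1. Processing $\widetilde O(k/\rho)$ rows or columns takes $\widetilde O(nk^2)$ time.*
- *Part 2. $\mathcal T_{\rm seed}=\widetilde O(\mu^4k^3n/m)$ with classical multiplication.*
- *Part 3. $\mathcal T_{\rm seed}=\widetilde O((\mu^2nk+nk^2)k^\gamma)$ for any fixed $\gamma>0$.*

*Proof.* **Proof of Parts 1 and 2.** The two submatrices contain $\widetilde O(nk)$ and $\widetilde O(\rho^2mn)$ sampled positions, respectively. Each position costs $\widetilde O(k)$.

**Proof of Part 3.** Treat the submatrix as dense. It has size $a\times c$ with $a\le m$, $c\le n$ and $ac=\widetilde O(\rho mn)=\widetilde O(\mu^2nk)$. Processing it takes $\widetilde O(1)$ matrix products whose dimensions are a permutation of $(a,k,c)$.

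Since $\omega(1,1/2,1)=2$ [Uzn26, AvdBZ26], a product with dimensions $(s,\lceil\sqrt s\rceil,s)$, in any order, takes $O(s^{2+\gamma/2})$ operations.

If $k^2\le m$, tile with $s=k^2$. The cost is $O((a+k^2)(c+k^2)k^\gamma)=O((ac+nk^2)k^\gamma)$.

If $k^2>m$, tile with $s=m$. The cost is $O((n/m)(k/\sqrt m)m^{2+\gamma/2})=O(nk^{2+\gamma})$. ∎

## B Spectral Approximation of the Residual

Fix a sampled residual $G$ satisfying Parts 1, 3 and 4 of Lemma A.3. In Sections B.1 and B.2, probabilities refer only to the coins of the algorithm.

**Algorithm 2** (Range finder). Start with the orthogonal projector $P=0$, stored through a frame. Repeat $C\log n$ times:

1. Let $R:=(I-P)G$, kept implicit.
2. Draw an $n\times n$ sampling matrix $D$ with all $\pi_j=\min\{1,C\eta^{-2}\rho\log n\}$.
3. Draw $\Xi\in\mathbb R^{n\times b}$ with independent $\mathcal N(0,1/b)$ entries, where $b=\lceil C(k+\log n)\rceil$. Set $X^{(1)}\gets RD\Xi$.
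4. For $t=1,\dots,2\ell$, set $X^{(t+1)}\gets G^\top\mathsf S(X^{(t)})$ if $t$ is odd, and $X^{(t+1)}\gets R\,\mathsf S(X^{(t)})$ if $t$ is even.
5. Add the column span of $X^{(2\ell+1)}$ to the range of $P$.

### B.1 Bounding the Sparsification Noise

Consider one repetition and condition on $P$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $R$. Put $\sigma:=\sigma_1\le2$, and assume $\sigma\ge\eta$. For $j\ge0$, define
$$g_j:=\sum_{a:\ \sigma_a>\sigma/2}\sigma_a^{2j}+\frac{4F}{\sigma^2}\Big(\frac\sigma2\Big)^{2j}.$$
Also let $\Phi(R):=\operatorname{tr}[(RR^\top)^{2\ell+1}]$.

**Lemma B.1.**

- *Part 1. $\|(RR^\top)^\ell\|_F^2\le g_{2\ell}\le8\sigma^{-2}\Phi(R)$.*
- *Part 2. $\mathbb E\|X^{(2\ell+1)}-(RR^\top)^\ell RD\Xi\|_F^2\le\eta^2g_{2\ell}/4$.*

*Proof.* Since $\|R\|_F^2\le F$ and $\sigma\le2$,
$$\sum_a\sigma_a^{2j}\le g_j\quad(j\ge1),\qquad F\le g_0\le8F/\sigma^2. \tag{1}$$
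The $g_j$ are the even moments of a positive measure on $[\sigma/2,\sigma]$. Chebyshev's association inequality and the lower bound on the support therefore give
$$g_ig_j\le g_0\,g_{i+j},\qquad g_j\le4\sigma^{-2}g_{j+1}. \tag{2}$$

**Proof of Part 1.** The first inequality is (1). Since $16^\ell\ge4F/\sigma^2$, the last term of $g_{2\ell}$ is at most $\sigma^{4\ell}$. Thus
$$g_{2\ell}\le2\sum_{\sigma_a>\sigma/2}\sigma_a^{4\ell}\le8\sigma^{-2}\Phi(R).$$

**Proof of Part 2.** Let $(R^{(t)},G^{(t)})$ be $(R^\top,G^\top)$ for odd $t$ and $(R,R)$ for even $t$. For odd $t$ we have $PX^{(t)}=0$, so $G^\top X^{(t)}=R^\top X^{(t)}$. Hence for every $t$,
$$X^{(t+1)}=R^{(t)}X^{(t)}+G^{(t)}\big(\mathsf S(X^{(t)})-X^{(t)}\big).$$
Let $\overline X^{(t)}:=R^{(t-1)}\cdots R^{(1)}X^{(1)}$ be the noiseless iterate. Unrolling gives
$$X^{(t)}-\overline X^{(t)}=\sum_{s=1}^{t-1}R^{(t-1)}\cdots R^{(s+1)}G^{(s)}\big(\mathsf S(X^{(s)})-X^{(s)}\big).$$
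The summands are martingale differences. In expectation, they are orthogonal to each other and to $\overline X^{(t)}$.

An alternating product of $j\ge1$ factors $R$ and $R^\top$ has squared Frobenius norm $\sum_a\sigma_a^{2j}$. Moreover, $\|G^{(s)}\|\le2$, $\|G^{(s)}\|_F^2\le F$ and $\mathbb E[D\Xi\Xi^\top D]=I$. By (1),
$$\|R^{(t-1)}\cdots R^{(s+1)}G^{(s)}\|_F^2\le4g_{t-1-s},\qquad \mathbb E\|\overline X^{(t)}\|_F^2\le g_t .$$

Put $\varepsilon_t:=\mathbb E\|X^{(t)}-\overline X^{(t)}\|_F^2$, so $\varepsilon_1=0$. Let $t\le2\ell+1$ and assume $\varepsilon_s\le g_s$ for all $s<t$. Then
$$\varepsilon_t\le\frac4N\sum_{s=1}^{t-1}g_{t-1-s}(g_s+\varepsilon_s)\le\frac{8t}N\,g_0\,g_{t-1}\le\frac{\eta^2}4\,g_{t-1}\le g_t,$$
where the first step is Lemma A.6, the second step uses the hypothesis and (2), the third step uses (1), $\sigma\ge\eta$ and the value of $N$, and the last step uses (2) and $\sigma\ge\eta$. By induction the chain holds at $t=2\ell+1$, which proves the claim. ∎

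### B.2 From Frobenius Progress to a Spectral Bound

**Lemma B.2.** *W.h.p., Algorithm 2 takes $\widetilde O(nk^2+\mathcal T_{\rm seed})$ time and returns a projector $P$ of rank $\widetilde O(k)$ with $\|(I-P)E\|\le121\eta$.*

*Proof.* Consider a repetition with $\sigma=\|R\|>120\eta$. Write $X:=X^{(2\ell+1)}$, $B:=(RR^\top)^\ell$ and $\overline X:=BRD\Xi$. Since $B(I-P)=B$, we have $BR=BG$. Let $\Pi$ project onto the span of $X$. This span is orthogonal to the range of $P$, so the next residual is $R'=(I-\Pi)R$.

**The potential.** Choose an orthonormal basis $\{z_a\}$ of the range of $I-\Pi$ consisting of eigenvectors of $R'R'^\top$. The corresponding eigenvalues are $z_a^\top RR^\top z_a$. Jensen's inequality gives
$$\Phi(R')=\sum_a(z_a^\top RR^\top z_a)^{2\ell+1}\le\sum_az_a^\top(RR^\top)^{2\ell+1}z_a=\|(I-\Pi)BG\|_F^2. \tag{3}$$
In particular, $\Phi$ never increases.

**The seeds.** Let $V$ hold the right singular vectors of $E$ with singular value above $\eta$. It has at most $2k$ columns. Since the columns of $E$ have norm at most $\sqrt\rho$, we have $\|V\|_{2,\infty}\le\sqrt\rho/\eta$.

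Lemma A.4 gives $\|V^\top D^2V-I\|\le1/2$ w.h.p. By Part 3 of Fact A.2 and rotation invariance, $V^\top D\Xi$ then w.h.p. has full row rank and smallest singular value at least $1/2$. On this event, $K:=(V^\top D\Xi)^\dagger V^\top$ satisfies
$$\|K\|\le2,\qquad V^\top D\Xi K=V^\top.$$

**One repetition.** Put $H:=G-EVV^\top$. Then $\|H\|\le2\eta$ and $G-GD\Xi K=H-HD\Xi K$. Consequently
$$\|(I-\Pi)BG\|_F\le\|BG-XK\|_F\le\|BH\|_F+2\|BHD\Xi\|_F+2\|X-\overline X\|_F .$$
Part 1 of Lemma B.1 gives $\mathbb E\|BHD\Xi\|_F^2=\|BH\|_F^2\le4\eta^2g_{2\ell}$. Together with Part 2, this shows that the right side has expectation at most $7\eta\sqrt{g_{2\ell}}$.

By Markov's inequality, with probability at least $2/3$ the right side is at most
$$21\eta\sqrt{g_{2\ell}}\le\frac{60\eta}\sigma\sqrt{\Phi(R)}\le\frac12\sqrt{\Phi(R)} .$$
By (3), we have $\Phi(R')\le\Phi(R)/4$ with probability at least $1/2$, conditionally on the past.

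**All repetitions.** Initially $\Phi\le m\,4^{2\ell+1}$, and $\Phi\ge\eta^{4\ell+2}$ as long as $\sigma>120\eta$. Hence $O(\log n)$ successful repetitions force $\sigma\le120\eta$. W.h.p. this happens within $C\log n$ repetitions, and $\sigma$ never increases. The claimed bound follows from $\|G-E\|\le\eta$.

**Running time.** Each repetition processes one seed set and $2\ell$ sets of $\widetilde O(k/\rho)$ rows or columns. Applying and updating $P$ takes $\widetilde O(nk^2)$ time. Lemma A.7 completes the proof. ∎

### B.3 Estimating the Core

**Lemma B.3.** *With two fresh batches and $\widetilde O(nk^2+\mathcal T_{\rm seed})$ time, one can w.h.p. compute $Z$ of rank $\widetilde O(k)$ with $\|Z-E\|\le\alpha$.*

*Proof.* Apply Lemma B.2 to $G$ and to $G^\top$. This gives frames $X$ and $Y$ with $\widetilde O(k)$ columns and
$$\|E-XX^\top EYY^\top\|\le242\eta.$$
Let $G'$ be a second fresh sampled residual. We estimate $X^\top G'Y$.

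Write $X=X^{\rm h}+X^{\rm l}$, where $X^{\rm h}$ retains the rows of squared norm above $\rho$. There are $\widetilde O(k/\rho)$ such rows, so we compute $(X^{\rm h})^\top G'Y$ exactly.

For the remaining rows, let $A:=G'^\top X^{\rm l}$. We have $\|X^{\rm l}\|\le1$ and $\|X^{\rm l}\|_{2,\infty}\le\sqrt\rho$. Lemma A.3 gives $\|A\|\le2$ and
$$\|A\|_{2,\infty}\le\|E^\top X^{\rm l}\|_{2,\infty}+\eta\sqrt\rho\le2\sqrt\rho .$$
Draw a sampling matrix $D$ with $\pi_j=\min\{1,C\eta^{-2}(4\rho+\|Y_j\|^2)\log n\}$. Lemma A.4 gives $\|A^\top D^2Y-A^\top Y\|\le\eta$. Computing $A^\top D^2Y$ involves $\widetilde O(\rho n+k)=\widetilde O(\rho n)$ columns of $G'$, which form a seed set.

Return $Z:=X\big((X^{\rm h})^\top G'Y+A^\top D^2Y\big)Y^\top$. Its error is at most $242\eta+\|G'-E\|+\eta\le\alpha$. ∎

## C Restoring Incoherence

### C.1 Flattening with Constant Loss

**Lemma C.1.** *Let $Z$ have rank $d=\widetilde O(k)$ and satisfy $\|Z-E\|\le\alpha$. In $\widetilde O(nk^2)$ time, without samples, one can compute $Z'$ of rank at most $d$ with $\|Z'-Z\|\le3\alpha$ and $\|Z'^\top\|_{2,\infty}\le2\sqrt\rho$.*

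*Proof.* We may assume $d\ge1$. Write $Z=XW^\top$ with a frame $X\in\mathbb R^{m\times d}$. The unknown matrix $W^*:=E^\top X$ satisfies $\|W^*\|_{2,\infty}\le\sqrt\rho$ and $\|W-W^*\|\le\alpha$. Also $\|W\|\le2$.

**The procedure.** Put $\beta:=4(1+\log_2d)^2$, $L:=\lceil\beta\ln(2d)/\alpha^2\rceil$ and $\Gamma^{(0)}:=0\in\mathbb R^{d\times d}$. For $s=1,\dots,L$:

1. Take an orthonormal eigenbasis $o_1,\dots,o_d$ of $\Gamma^{(s-1)}$, in order of decreasing eigenvalue.
2. Express each row of $W$ in this basis, and keep its longest prefix of norm at most $2\sqrt\rho$. Let $\Delta^{(s)}\in\mathbb R^{n\times d}$ collect the discarded suffixes, in the original coordinates.
3. Set $\Gamma^{(s)}:=\Gamma^{(s-1)}+(\Delta^{(s)})^\top\Delta^{(s)}$.

Return $Z':=X(W-\overline\Delta)^\top$, where $\overline\Delta:=L^{-1}\sum_s\Delta^{(s)}$. Each row of $W-\overline\Delta$ is an average of vectors of norm at most $2\sqrt\rho$, which gives the column bound. Each step costs $\widetilde O(nd^2)$.

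It remains to bound $\|\overline\Delta\|$. Fix a step and write $\Delta=\Delta^{(s)}$.

**The discarded part is small on average.** Let $S=\sum_aw_ao_ao_a^\top$ with $w_1\ge\dots\ge w_d\ge0$. Write a row of $W$ in the basis $\{o_a\}$ as $z=z^*+\nu$, where $z^*$ is the matching row of $W^*$.

Suppose its first discarded coordinate is $c$. The first $c$ coordinates of $z$ have norm above $2\sqrt\rho$, so those of $\nu$ have norm above $\sqrt\rho$. Hence $w_c\rho\le\sum_aw_a\nu_a^2$, and
$$\sum_{a\ge c}w_az_a^2\le2w_c\rho+2\sum_aw_a\nu_a^2\le4\sum_aw_a\nu_a^2 .$$
Summing over the rows gives
$$\operatorname{tr}(S\Delta^\top\Delta)\le4\operatorname{tr}\big(S(W-W^*)^\top(W-W^*)\big)\le4\alpha^2\operatorname{tr}S. \tag{4}$$

**The discarded part has small norm.** Count the coordinates from the end. Every suffix is then a disjoint union of dyadic intervals, with at most one interval of each length.

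Fix a length. Each row uses at most one interval of that length. After permuting rows, the corresponding part of $\Delta$ is therefore block diagonal, and its blocks are submatrices of $W$ in the basis $\{o_a\}$. Its norm is at most $2$. There are at most $1+\log_2d$ lengths, so $\Delta^\top\Delta\preceq\beta I$.

**Averaging.** We have
$$\operatorname{tr}e^{\Gamma^{(s)}/\beta}\le\operatorname{tr}\big(e^{\Gamma^{(s-1)}/\beta}(I+2\Delta^\top\Delta/\beta)\big)\le(1+8\alpha^2/\beta)\operatorname{tr}e^{\Gamma^{(s-1)}/\beta},$$
where the first step uses the Golden–Thompson inequality and $e^x\le1+2x$ on $[0,1]$, and the second step is (4) with $S=e^{\Gamma^{(s-1)}/\beta}$.

Therefore $\|\Gamma^{(L)}\|/L\le8\alpha^2+\beta(\ln d)/L\le9\alpha^2$. By convexity, $\|\overline\Delta x\|^2\le x^\top\Gamma^{(L)}x/L$ for every $x$. So $\|\overline\Delta\|\le3\alpha$. ∎

### C.2 From Row Errors to Incoherent Frames

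**Lemma C.2.** *Let $a,b>0$, $\|M'-M\|\le a$ and $\|M'-M\|_{2,\infty}\le b\sqrt\rho$. Let $X$ hold the left singular vectors of $M'$ with singular value above $a$. Then:*

- *Part 1. $X$ has at most $k$ columns, and $\|X\|_{2,\infty}\le(2+b/a)\sqrt\rho$.*
- *Part 2. $\|(I-XX^\top)M\|\le2a$, and $\|(I-XX^\top)M\|_{2,\infty}\le(4a+3b)\sqrt\rho$.*

*Proof.* Let $W$ and $\Sigma$ hold the matching right singular vectors and singular values.

**Proof of Part 1.** Weyl's inequality gives $\sigma_{k+1}(M')\le a$. Write
$$X=MW\Sigma^{-1}+(M'-M)W\Sigma^{-1}.$$
The second term has norm at most $1$ and row norms at most $(b/a)\sqrt\rho$. So the first term has norm at most $2$, and Fact A.1 bounds its row norms by $2\sqrt\rho$.

**Proof of Part 2.** With $\Pi:=I-WW^\top$, we have
$$(I-XX^\top)M=M'\Pi+(I-XX^\top)(M-M').$$
Both terms have norm at most $a$. Since $\|M\Pi\|\le2a$, Fact A.1 bounds the row norms of $M'\Pi=M\Pi+(M'-M)\Pi$ by $(2a+b)\sqrt\rho$. By Part 1, the second term has row norms at most $b\sqrt\rho+(2a+b)\sqrt\rho$. ∎

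### C.3 The Subsampled Update

**Lemma C.3.** *Let $Z$ have rank $\widetilde O(k)$ with $\|Z-E\|\le\alpha$. Let $Y$ be a frame with at most $k$ columns and $\|Y\|_{2,\infty}\le\sqrt\rho/\eta$. With one fresh batch and $\widetilde O(nk^2)$ time, one can w.h.p. compute $A$ with*
$$\|A-MY\|\le2\alpha,\qquad\|A-MY\|_{2,\infty}\le\alpha\sqrt\rho .$$

*Proof.* Let $G$ be a fresh sampled residual, and condition on the conclusions of Lemma A.3. Compute $G\,\mathsf S(Y)-ZY$ for $C\log n$ independent draws of $\mathsf S(Y)$. Let $\zeta_i$ be the median norm of row $i$ over these draws.

Lemma A.6 gives
$$\mathbb E\|G_i(\mathsf S(Y)-Y)\|^2\le\eta^2k/N\le\eta^2\rho/4.$$
So in each draw, row $i$ has error at most $\eta\sqrt\rho$ with probability at least $3/4$. Hence w.h.p., for every $i$,
$$\big|\,\zeta_i-\|(G-Z)_iY\|\,\big|\le\eta\sqrt\rho. \tag{5}$$

Let $J$ be the diagonal projector onto the rows with $\zeta_i>2\eta\sqrt\rho$. By (5), the number of these rows is at most
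$$\frac{\|(G-Z)Y\|_F^2}{\eta^2\rho}\le\frac{k(\alpha+\eta)^2}{\eta^2\rho}=O(k/\rho).$$
Open them and return $A:=\widehat MY+JGY+(I-J)ZY$. Then
$$A-MY=(G-E)Y+(I-J)(Z-G)Y .$$
Its norm is at most $\eta+(\alpha+\eta)\le2\alpha$. By Part 2 of Lemma A.3 and (5), its row norms are at most $4\eta\sqrt\rho\le\alpha\sqrt\rho$. Part 1 of Lemma A.7 gives the running time. ∎

## D High Accuracy Completion from a Coreset

In this section we are given $\widehat M$ of rank at most $k$ and $\lambda>0$ such that
$$\|E\|_\sharp\le\lambda\le\sigma_k(M)/4,\qquad E:=M-\widehat M. \tag{6}$$

We use the square case of Hariri's theorem, stated in terms of leverage scores.

**Theorem D.1** ([Har26b, Theorem 2]). *Let $H\in\mathbb R^{s\times s}$, $s\ge2$, have rank $k$ and leverage scores at most $\rho'$. Suppose its entries are observed independently with probability $q\ge C\rho'\log(2s)$, and let $\epsilon'\in(0,1)$. With probability at least $1-s^{-10}$, an algorithm returns a matrix of rank at most $k$ within Frobenius distance $\epsilon'\|H\|_F$ of $H$, using $O((qs^2k+sk^2)\log s\log(2k/\epsilon'))$ operations.*

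### D.1 Overestimating the Leverage Scores

**Lemma D.2.** *Assume (6). With fresh batches of total rate $O(\rho\log n)$ and $\widetilde O(|\Omega|+nk^2)$ time, one can w.h.p. compute numbers $w_i\ge\|(U_*)_i\|^2$ with $\sum_iw_i\le15k$. The same holds for $V_*$.*

*Proof.* Let $X$ and $Y$ be the singular frames of $\widehat M$. Since $\sigma_k(\widehat M)\ge3\lambda$, Lemma C.2 with $a=b=\lambda$ gives $\|Y\|_{2,\infty}\le3\sqrt\rho$.

Thin a batch of rate $576\rho$ so that position $(i,j)$ survives with probability $\pi_j:=64\|Y_j\|^2$. The sum of $E_{ij}Y_j/\pi_j$ over the survivors in row $i$ has mean $E_iY$ and mean squared error at most $\|E_i\|^2/64$.

Repeat this with $C\log n$ batches, and let $\zeta_i$ be the median norm of the resulting vectors. W.h.p. we evaluate $\widetilde O(nk)$ entries, and for every $i$,
$$\big|\,\zeta_i-\|E_iY\|\,\big|\le\|E_i\|/4. \tag{7}$$
Define $w_i:=(2\|X_i\|+\zeta_i/\lambda)^2$. Since $\zeta_i\le\frac54\|E_i\|$ and $\|E\|_F^2\le2k\lambda^2$, we have $\sum_iw_i\le8k+\frac{25}4k\le15k$.

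It remains to show $w_i\ge u_i^2$, where $u_i:=\|(U_*)_i\|$. The matrix $E(I-YY^\top)$ equals $M(I-YY^\top)$ and has norm at most $\lambda$. Fact A.1 therefore gives $\|E_i\|\le\|E_iY\|+\lambda u_i$. With (7), this yields
$$\|E_iY\|\le\tfrac43\zeta_i+\tfrac13\lambda u_i. \tag{8}$$

Write $MY=U_*K$ with $K\in\mathbb R^{k\times k}$. Then $\sigma_k(K)\ge\sigma_k(\widehat MY)-\lambda\ge2\lambda$, and
$$U_*=\widehat MYK^{-1}+EYK^{-1}.$$
The second term has norm at most $1/2$. So the first has norm at most $3/2$, and its columns lie in the span of $X$. Thus
$$u_i\le\tfrac32\|X_i\|+\frac{\|E_iY\|}{2\lambda}\le\tfrac32\|X_i\|+\frac{2\zeta_i}{3\lambda}+\frac{u_i}6,$$
where the first step is Fact A.1 and the second step is (8). Rearranging gives $u_i^2\le w_i$. ∎

### D.2 Completing and Extending the Coreset

**Lemma D.3.** *Assume (6) and $\kappa\le k/\epsilon$. With fresh batches of total rate $O(\rho\log n)$ and $\widetilde O(|\Omega|+nk^2)$ time, one can compute rank-$k$ factors with Frobenius error at most $\epsilon\|M\|$, with probability $1-O(n^{-5})$.*

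*Proof.* **The coreset.** Take $w_i$ from Lemma D.2. Draw a sampling matrix with $\pi_i=\min\{1,Cw_i\rho^{-1}\log n\}$, and delete its zero rows to obtain $S_1$. Define $S_2$ in the same way for $V_*$. W.h.p. both have $\widetilde O(k/\rho)$ rows.

By Lemma A.4, the squared singular values of $S_1U_*$ and $S_2V_*$ lie in $[1/2,3/2]$. Each row of $S_1U_*$ has squared norm $\|(U_*)_i\|^2/\pi_i\le\rho$, and likewise for $S_2V_*$. Therefore $H:=S_1MS_2^\top$ has rank $k$ and leverage scores at most $2\rho$. Its nonzero singular values lie in $[\sigma_k(M)/2,\ 3\|M\|/2]$.

**Completion.** Pad $H$ with zeros to the smallest square of side $s\ge\sqrt n$. A fresh batch supplies samples of $H$ at rate $q$, and we simulate the samples in the padding.

Apply Theorem D.1 with $\epsilon':=\epsilon/(C(n\kappa)^3)$. It fails with probability at most $n^{-5}$. Since $s\le n$ and $qs^2=\widetilde O(k^2/\rho+n)=\widetilde O(nk)$, it takes $\widetilde O(nk^2)$ time. Remove the padding, and let $\widetilde X\widetilde K\widetilde Y^\top$ be the thin SVD of the result.

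**Exact extension.** Let $X$ and $Y$ be any frames for the column and row spaces of $H$. Put
$$K:=X^\top HY,\qquad A:=MS_2^\top Y,\qquad B:=M^\top S_1^\top X .$$
The $k\times k$ matrices $X^\top S_1U_*$ and $Y^\top S_2V_*$ are invertible. Substituting the SVD of $M$ gives $M=AK^{-1}B^\top$. We also have $\|A\|,\|B\|\le2\|M\|$ and $\|K^{-1}\|\le2\kappa/\|M\|$.

Take another fresh batch. Let $D^{(j)}$ be the diagonal matrix indexed by the coreset rows, with entry $1/q$ at row $i$ if $(i,j)$ is in the batch and zero otherwise. Since $S_1M=XB^\top$,
$$(X^\top D^{(j)}X)\,B_j^\top=X^\top D^{(j)}S_1M_{*,j}. \tag{9}$$
The right side uses only observed entries of $M$. Lemma A.4 gives $\|X^\top D^{(j)}X-I\|\le1/4$ for all $j$ w.h.p., and this event does not depend on the choice of the frame $X$. The rows of $A$ satisfy the transposed systems.

**Approximate extension.** By Wedin's $\sin\theta$ theorem, we can choose the frames so that
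$$\|\widetilde X-X\|,\ \ \|\widetilde Y-Y\|,\ \ \|\widetilde K-K\|/\|M\|\ \le\ \xi:=C\epsilon'\sqrt k\,\kappa .$$
We solve (9) with $\widetilde X$ in place of $X$. Since $\|D^{(j)}\|\le1/q\le n$, the matrix changes by $O(n\xi)$ and the right side by $O(n\xi\|M\|)$. The new matrix is within $1/2$ of the identity. Hence $O(\log(1/\xi))$ Richardson iterations give $B_j$ to error $O(n\xi\|M\|)$.

The coreset rows contain $\widetilde O(k/\rho)\cdot O(qn)=\widetilde O(nk)$ sampled positions, so one iteration of all $n$ systems takes $\widetilde O(nk^2)$ time. We treat $A$ in the same way.

The resulting matrices satisfy $\|\widetilde A-A\|_F,\|\widetilde B-B\|_F=O(n^2\xi\|M\|)$. Also $\|\widetilde K^{-1}-K^{-1}\|=O(\kappa^2\xi/\|M\|)$. Therefore
$$\|\widetilde A\widetilde K^{-1}\widetilde B^\top-M\|_F=O(n^2\kappa^2\xi)\,\|M\|\le\epsilon\|M\|$$
when the constant in $\epsilon'$ is large enough. Return $\widehat U=\widetilde A\widetilde K^{-1}$ and $\widehat V=\widetilde B$. ∎

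## E Main Induction Hypothesis

**Lemma E.1** (Induction step). *Suppose $\operatorname{rank}(\widehat M)\le k$ and $\|M-\widehat M\|_\sharp\le\lambda$. W.h.p., one round of Algorithm 1 uses four fresh batches, takes $\widetilde O(nk^2+\mathcal T_{\rm seed})$ time, and produces $XB^\top$ of rank at most $k$ with $\|M-XB^\top\|_\sharp\le\lambda/2$.*

*Proof.* Rescale so that $\lambda=1$.

**The frame $Y$.** By Lemmas B.3 and C.1, the matrix $\widehat M+Z'-M=Z'-E$ has norm at most $4\alpha$ and column norms at most $3\sqrt\rho$. Apply the transposed Lemma C.2 with $a=4\alpha$ and $b=3$. It shows that $Y$ has at most $k$ columns, and
$$\|Y\|_{2,\infty}\le\Big(2+\frac3{4\alpha}\Big)\sqrt\rho\le\frac{\sqrt\rho}\eta,\qquad\|M(I-YY^\top)\|\le8\alpha .$$

**The frame $X$.** Lemma C.3 applies to $Y$ and $Z$. Write
$$AY^\top-M=(A-MY)Y^\top-M(I-YY^\top).$$
This matrix has norm at most $10\alpha$. By Fact A.1, its row norms are at most $9\alpha\sqrt\rho$.

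The matrices $A$ and $AY^\top$ have the same nonzero singular values and the same corresponding left singular vectors. So Lemma C.2 applies with $a=b=10\alpha$. It shows that $X$ has at most $k$ columns and $\|X\|_{2,\infty}\le3\sqrt\rho$. It also shows that $Q:=(I-XX^\top)M$ satisfies
$$\|Q\|\le20\alpha,\qquad\|Q\|_{2,\infty}\le70\alpha\sqrt\rho .$$
Since $Q=QV_*V_*^\top$, its columns have norm at most $20\alpha\sqrt\rho$ and its entries are at most $70\alpha\rho$ in absolute value. Thus $\|Q\|_\sharp\le70\alpha$.

**The new iterate.** The transposed Lemma C.3 applies to $X$ and $Z$. For $\Delta:=B-M^\top X$, it gives $\|\Delta\|\le2\alpha$ and $\|\Delta\|_{2,\infty}\le\alpha\sqrt\rho$. The four quantities in $\|X\Delta^\top\|_\sharp$ are then at most $2\alpha$, $6\alpha$, $\alpha$ and $3\alpha$. Hence
$$\|M-XB^\top\|_\sharp=\|Q-X\Delta^\top\|_\sharp\le76\alpha=0.19<\tfrac12 .$$

**Resources.** Lemma B.3 uses two batches, and each update uses one. Each SVD is taken of a factored matrix of rank $\widetilde O(k)$ and costs $\widetilde O(nk^2)$. The other costs are those of Lemmas B.3, C.1 and C.3. ∎

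**Proof of Theorem 4.1.**

**Initialization.** Apply Part 1 of Lemma A.3 to $M/\|M\|$. One batch gives an explicit sparse matrix whose norm lies within a factor $1\pm\eta$ of $\|M\|$. The ordinary power method, run for $O(\log n)$ steps from a Gaussian vector, w.h.p. returns a value between half of this norm and the norm itself. This takes $\widetilde O(|\Omega|)$ time.

Three times this value is a number $\lambda_0\in[\|M\|,4\|M\|]$. Since $\|M\|_\sharp=\|M\|$, the hypothesis of Lemma E.1 holds for $\widehat M=0$.

**Correctness.** Each round uses batches independent of the current iterate. After $T$ rounds, Lemma E.1 gives
$$\|M-\widehat M\|_\sharp\le2^{-T}\lambda_0\le\frac{\|M\|}{4\min\{\kappa,k/\epsilon\}} .$$
If $k/\epsilon\le\kappa$, then $\|M-\widehat M\|_F\le\sqrt{2k}\,\|M-\widehat M\|\le\epsilon\|M\|$. We return the factors of $\widehat M$, padded with zero columns if needed. Otherwise (6) holds with $\lambda=2^{-T}\lambda_0$, and Lemma D.3 gives the output.

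**Samples and probability.** The batches have total rate $(4T+1)q+O(\rho\log n)=O(T\rho\log n)$, which is at most $p$. In particular, $T\le1/\rho\le n$, so we use only polynomially many w.h.p. events. A union bound, including the event of Theorem D.1, gives failure probability $O(n^{-5})$.

**Running time.** Drawing the $O(T+\log n)$ batches and indexing them by row and column takes $\widetilde O(|\Omega|)$ time. Since $T=O(\log(k/\epsilon))$, the total time is
$$\widetilde O(|\Omega|+nk^2+\mathcal T_{\rm seed}).$$
W.h.p. $|\Omega|\ge\mu^2nk$. Part 2 of Lemma A.7 gives Part 1 of the theorem, because $\mu^4k^3n/m\le\mu^2nk$ when $\mu^2k^2\le m$. Part 3 of Lemma A.7 gives Part 2. ∎
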